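\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{When Does Estimation with Strategic Data Sources Need Fines?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Daskalakis and Papadimitriou showed how to make optimal effort a dominant strategy for the data sources of a regression, without access to ground truth. For a model with $d$ parameters their mechanism needs only $d+1$ sources, but it imposes unbounded fines. We determine, for Gaussian noise, when the fines can be removed. Let $T$ be the largest variance a source can choose. For almost every placement of $n$ sources, the least expected payment of a dominant strategy mechanism without fines is infinite if $n<n_0\approx d+\sqrt{2d}$, is $\Theta(T)$ if $n_0\le n\le 2d$, and is bounded independently of $T$ if $n\ge 2d+1$. Both thresholds are exact. Polynomial regression needs $2d+1$ sources however the points are placed. The lower bounds come from a connection to phase retrieval, which shows that with at most $2d$ sources a dominant strategy forces the expected payment to be a polynomial in the source's variance. The upper bounds come from two new explicit mechanisms.
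\end{abstract}

\section{Introduction}

A Statistician wants to learn an unknown function $f$ from a linear model with $d$ parameters. She gives points $x_1,\dots,x_n$ to $n$ workers, and worker $i$ returns a measurement $y_i$ of $f(x_i)$. Its variance falls with his effort. She observes neither the efforts nor any true value of $f$.

Cai, Daskalakis and Papadimitriou~\cite{CDP} showed that this ignorance costs her nothing. They pay worker $i$ a constant minus a multiple of $(y_i-\hat f_{-i}(x_i))^2$, where $\hat f_{-i}$ is fitted to the other workers' data. With suitable constants, the effort she wants is each worker's \emph{unique dominant strategy}, and his expected payment equals his effort, for every $f$. It is enough that $\hat f_{-i}$ exists, so $d+1$ workers suffice.

These payments are unbounded below. A worker who does exactly what he is asked can end up owing an arbitrarily large sum, and few buyers of data could collect it. Adding a constant does not help. Truncating at zero makes the worker's best effort depend on the accuracy of his peers, so the dominant strategy is lost. \emph{Is there some other mechanism that keeps dominant strategies and never imposes a fine?}

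The answer depends sharply on the number of workers. We assume Gaussian noise; if the noise law is unknown, the answer is always negative (Section~\ref{sec:discussion}). Let $T$ be the largest variance that a worker can choose, and put
\[
n_0=d+\Big\lceil \tfrac12\big(1+\sqrt{8d+1}\big)\Big\rceil .
\]
For almost every choice of points, the least expected total payment without fines is as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
number of workers & $n<n_0$ & $n_0\le n\le 2d$ & $n\ge 2d+1$\\ \hline
least expected payment & $\infty$ & $\Theta(T)$ & $\Theta(1)$
\end{tabular}
\end{center}
For the familiar technology in which effort $e>0$ buys variance $1/e$, we have $T=\infty$. Then no bound on the fines, however large, is compatible with $2d$ workers in general position, while $2d+1$ workers need no fines at all. The same threshold holds for polynomial regression, for every $T$ and even if the Statistician places the points as she likes. In multivariate linear regression, by contrast, special designs work with $n_0$ workers even when $T=\infty$.

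Here is the reason for the lower bound. A dominant strategy means that the slope of a worker's expected payment, at his target variance, does not depend on the other variances. We show that, with at most $2d$ workers and after averaging over $f$, every derivative of high order in his own variance can be rewritten as a combination of derivatives in the other variances. The algebraic fact behind this also governs real phase retrieval. So the high derivatives vanish, and the expected payment is a polynomial in his variance. But a nonnegative, nonconstant polynomial eventually rewards him for submitting noise.

With $2d+1$ workers, the peers of a worker split into two groups that give independent estimates $A$ and $B$ of his true value. Whatever the peers do, $A+B$ and $A-B$ have the same variance. Our main mechanism uses the observable difference as a yardstick for the error in the sum. It is nonnegative and makes the target effort exactly dominant. When $A$ and $B$ are about as accurate as the worker himself, it comes within an absolute constant factor of the optimum in~\cite{CDP}.

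\subsection{Related Work}

Quadratic payments have also been used under a budget~\cite{FSC} and with competing buyers~\cite{WDRS}. The latter paper assumes Gaussian noise, as we do, and requires payments to be nonnegative in expectation only. Peer prediction with costly effort is studied in~\cite{DG}. Kong~\cite{Kong} gives a dominantly truthful mechanism for finite signals, and Aznag et al.~\cite{Aznag} prove that its score is essentially unique for binary signals and four or five tasks. That is a rigidity result in the same spirit as ours. Over a finite alphabet, however, expected payments are automatically polynomials. Here polynomiality is what has to be proved, and it fails from $2d+1$ workers on.

\paragraph{Relation to Contracts with Limited Liability.} It is classical that forbidding negative payments forces a principal to leave rents~\cite{Innes}. Closest to our question, Zhang and Schoenebeck~\cite{ZS} use tournaments to elicit effort from a crowd under limited liability. Their solution concept is equilibrium. In our model Nash equilibrium is easy to obtain with $d+1$ workers (Section~\ref{sec:discussion}), and the thresholds come from dominance. We know of no earlier result on whether the dominant strategies of~\cite{CDP} survive limited liability.

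\paragraph{Comparison to Variance Estimation, Phase Retrieval and Codes.} Both thresholds are known from other problems. Unbiased quadratic estimation of unequal variances goes back to~\cite{HRK}, and Dobriban and Su~\cite{DS} show that $n_0$ observations are necessary and generically sufficient for it. Two disjoint predictions of one observation are used to estimate its variance in~\cite{KSS}. These estimators take both signs and give no payment rule without fines. The injectivity argument in Lemma~\ref{lem:phase} is that of Balan, Casazza and Edidin~\cite{BCE}. The graph design in Corollary~\ref{cor:count} is a real version of a known code with two disjoint repair groups, whose redundancy is optimal~\cite{FVY,RV,Wootters}. Our averaging step follows the Hunt--Stein argument. Turning algebraic relations into differential equations is a classical tool for nuisance parameters~\cite{Linnik}.

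\section{Estimation without Fines: the Model}

The unknown function is $f(x)=\beta\cdot x$, with $\beta\in\R^d$ arbitrary. We identify a point with its feature vector, so polynomial and finite-dimensional kernel regression are included. The \emph{design} is the $n\times d$ matrix $X$ with rows $x_1,\dots,x_n$, and it has rank $d$. It is in \emph{general position} if every $d$ rows are linearly independent.

\begin{definition}[Worker]
Worker $j$ chooses an effort $e_j$ in an interval $\mathcal E_j\subseteq\R_+$ and produces $y_j=f(x_j)+\sigma_j(e_j)Z_j$. The $Z_j$ are independent standard Gaussians. The known function $\sigma_j$ is positive, differentiable, convex and strictly decreasing. The worker maximizes expected payment minus effort.
\end{definition}

The Statistician has a \emph{target effort} $e_j^*$ in the interior of each $\mathcal E_j$. It is convenient to let worker $j$ choose his variance $t_j=\sigma_j(e_j)^2$, at effort $c_j(t_j)$. We write
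\[
t_j^*=\sigma_j(e_j^*)^2,\qquad \lambda_j=-c_j'(t_j^*)>0,\qquad T_j=\sup_{e\in\mathcal E_j}\sigma_j(e)^2\in(t_j^*,\infty].
\]
Since $\sigma_j$ lies above its tangent at $e_j^*$, every feasible variance $t$ satisfies
\begin{equation}\label{eq:convex}
c_j(t)-e_j^*\ \ge\ -2\lambda_j\sqrt{t_j^*}\,\big(\sqrt t-\sqrt{t_j^*}\big)\ =\ -\lambda_j(t-t_j^*)+\lambda_j\big(\sqrt t-\sqrt{t_j^*}\big)^2 .
\end{equation}

\subsection{Incentives}

A payment rule for worker $i$ is a measurable function $p(y_1,\dots,y_n)$ with finite expectation for all $\beta$ and all efforts. Randomized rules are allowed, since they can be replaced by their conditional means given $y$.

\begin{definition}[Implementation without Fines]
A rule $p$ \emph{implements $e_i^*$ without fines} if $p\ge0$ and, for every $\beta$:
\begin{itemize}
\item whatever efforts the others choose, $e_i^*$ is the unique maximizer of $\E[p]-e_i$;
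\item at the target efforts, $\E[p]\ge e_i^*$ (individual rationality).
\end{itemize}
The \emph{cost} of $p$ is the supremum over $\beta$ of $\E[p]$ at the target efforts. We write $P_i$ for the infimum of the costs of such rules, with $P_i=\infty$ if there are none.
\end{definition}

Rules for different workers can be chosen separately, so we call $\sum_iP_i$ the \emph{total cost}. Without the condition $p\ge0$, the mechanism of~\cite{CDP} has cost exactly $e_i^*$.

\begin{remark}[Bounded Fines]
If a rule of cost $P$ meets the two incentive conditions and satisfies $p\ge-F$, then $p+F$ imposes no fines. Hence $P+F\ge P_i$. In particular, $P_i=\infty$ excludes every finite bound on the fines.
\end{remark}

\section{The Cost of Removing Fines: Lower Bounds and Mechanisms}

Let $W=\{\xi\in\R^n:X^{\rm T}\xi=0\}$ be the space of linear relations among the points. Its dimension is $r=n-d$. Two properties of the design will matter.

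\begin{definition}
Worker $i$ is \emph{identifiable} if the function $\xi_i^2$ on $W$ is not a linear combination of the functions $\xi_j^2$, $j\ne i$. A \emph{witness} for $i$ is a linear statistic $A=\sum_{j\neq i}\alpha_jy_j$ with $\sum_{j\ne i}\alpha_jx_j=x_i$. Two witnesses are \emph{disjoint} if no worker has a nonzero coefficient in both.
\end{definition}

The mechanism of~\cite{CDP} uses one witness, namely $\hat f_{-i}(x_i)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix a design, target efforts and a worker $i$.
\begin{enumerate}
\item If $i$ is not identifiable, then $P_i=\infty$.
\item If the design is in general position and $d<n\le2d$, then
\[
P_i\ \ge\ \frac{\lambda_i\,(T_i-t_i^*)}{r^2\,4^{r-1}} .
\]
\item If $i$ is identifiable and $T=\max_jT_j$ is finite, then $P_i\le e_i^*+C_X\lambda_iT$, where $C_X$ depends only on the design.
\item If $i$ has disjoint witnesses $A$ and $B$, then for all values of the $T_j$, finite or not,
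\[
P_i\ \le\ 96\,e_i^*+108\,\lambda_it_i^*+3\lambda_iV_i,
\]
where $V_i=\Var A+\Var B$ at the target efforts.
\end{enumerate}
\end{theorem}

For bounded variances, Parts 1 and 3 decide feasibility for every design. Parts 2 and 4 decide it for unbounded variances and every design in general position. We prove the lower bounds first and then give the mechanisms. Section~\ref{sec:count} derives the thresholds.

\subsection{Dominant Strategies Force Polynomials}

Let $p$ implement $e_i^*$ without fines, at finite cost $P$. Fix $T'\in(t_i^*,T_i)$. Put $\tau_i=T'$ and $\tau_j=t_j^*$ for $j\ne i$, and let
\[
\Omega=\{t\in\C^n:\ \re(1/t_j)>1/\tau_j\text{ for all }j\}.
\]
This is the product of the open discs with diameters $(0,\tau_j)$. Write $\partial_j=\partial/\partial t_j$. We assume no symmetry of $p$, so the first step is to average out $\beta$.

\begin{lemma}\label{lem:average}
There is a holomorphic function $U$ on $\Omega$ with the following properties.
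\begin{enumerate}
\item[(a)] For real $t\in\Omega$ with $t_i\ge t_i^*$, we have $0\le U(t)\le P\prod_{j\ne i}(t_j^*/t_j)^{1/2}$.
\item[(b)] $\partial_iU(t)=-\lambda_i$ whenever $t_i=t_i^*$.
\item[(c)] If a polynomial $G$ satisfies $G(\xi_1^2,\dots,\xi_n^2)=0$ on $W$, then $G(2\partial_1,\dots,2\partial_n)U=0$.
\item[(d)] For real $t_{-i}$, all $s>1/T'$ and all $k\ge0$, we have $(-\frac{d}{ds})^k\big[s^{-1/2}U(1/s,t_{-i})\big]\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_t(y)=\prod_j(2\pi t_j)^{-1/2}e^{-y_j^2/2t_j}$ and $u(v,t)=\int p(y)\gamma_t(y-v)\,dy$. The expected payment is $u(X\beta,t)$. Lowering effort cannot raise it, so
\begin{equation}\label{eq:bound}
u\big(X\beta,(t_i,t_{-i}^*)\big)\le P\qquad\text{for all $\beta$ and all }t_i\in[t_i^*,T'].
\end{equation}
Each spatial derivative of $\gamma_t(y-w)$ is at most $C\gamma_\tau(y)$ in absolute value, uniformly for $t$ in a compact subset of $\Omega$ and $w$ in a bounded set. By \eqref{eq:bound} at $t_i=T'$, we may therefore differentiate under the integral. Thus $u$ is smooth in $v$, holomorphic in $t\in\Omega$, and satisfies the heat equations $2\partial_ju=\partial_{v_j}^2u$. Moreover, each $v$-derivative of $u$ is bounded at the points $(X\beta,t)$, uniformly in $\beta$ and locally uniformly in $t$.

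Let $U_L(t)$ be the average of $u(X\beta,t)$ over $\beta\in[-L,L]^d$. By Montel's theorem, along some sequence $L\to\infty$ the $U_L$ converge locally uniformly, with all derivatives, to a holomorphic $U$.

(a) For $t_j\le t_j^*$, the density of $N(0,t_j)$ is at most $(t_j^*/t_j)^{1/2}$ times that of $N(0,t_j^*)$. Now use $p\ge0$ and \eqref{eq:bound}.

(b) For every $\beta$ and every feasible $t_{-i}$, the worker's first-order condition is $\partial_iu=-\lambda_i$ at $t_i=t_i^*$. Since the targets are interior, this gives (b) on an open real box of values of $t_{-i}$. The identity theorem gives the rest.

(c) A polynomial vanishing on $W$ lies in the ideal of the linear forms defining $W$. So $G(\xi_1^2,\dots,\xi_n^2)=\sum_{k=1}^d(X^{\rm T}\xi)_k\,G_k(\xi)$ for some polynomials $G_k$. By the heat equations,
\[
G(2\partial_1,\dots,2\partial_n)\,u(X\beta,t)=\sum_{k=1}^d\frac{\partial}{\partial\beta_k}\Big[\big(G_k(\partial_v)u\big)(X\beta,t)\Big].
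\]
The functions in brackets are bounded in $\beta$. Hence the average of the right side over $[-L,L]^d$ is $O(1/L)$.

(d) Since $p\ge0$, the function $s^{-1/2}U_L(1/s,t_{-i})$ is a nonnegative mixture of the functions $e^{-sz^2/2}$. Its derivatives alternate in sign, and this passes to the limit.
\end{proof}

For an integer $D\ge1$, call worker $i$ \emph{$D$-dependent} if, for every $k\ge D$, the function $\xi_i^{2k}$ agrees on $W$ with a homogeneous polynomial of degree $k$ in the squares $\xi_j^2$, $j\ne i$.

\begin{lemma}\label{lem:poly}
If $i$ is $D$-dependent, then for each $t_{-i}$ the function $U$ is a polynomial in $t_i$ of degree at most $D$.
\end{lemma}

\begin{proof}
Let $k\ge D$, and write $\xi_i^{2k}=G\big((\xi_j^2)_{j\ne i}\big)$ on $W$. By (c),
\[
2^k\partial_i^{k+1}U=G\big((2\partial_j)_{j\ne i}\big)\,\partial_iU .
\]
The polynomial $G$ has no constant term. By (b), the right side therefore vanishes at $t_i=t_i^*$. So the Taylor series of $U$ in $t_i$ at $t_i^*$ stops at degree $D$.
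\end{proof}

The next lemma is where the number $2d$ enters. We use two facts from algebraic geometry. First, an injective morphism from a smooth complex projective variety to projective space, with injective differentials, is a closed embedding~\cite[Proposition II.7.3]{Hartshorne}. Second, let $Y$ be a smooth complex projective variety of dimension $m$ and degree $\delta\ge2$. Then for $k\ge(m+1)(\delta-2)+2$, every global section of $\mathcal O_Y(k)$ is the restriction of a form of degree $k$ on the ambient space. This follows from Mumford's regularity bound~\cite[Theorem 3.12]{BM}. It is needed only for the explicit constant, as Serre vanishing gives the same conclusion for all large $k$.

\begin{lemma}\label{lem:phase}
If the design is in general position and $d<n\le2d$, then every worker is $D$-dependent with $D=r2^{r-1}$.
\end{lemma}

\begin{proof}
Let $W_\C$ be the complexification of $W$. By general position, a nonzero vector in $W_\C$ has at least $d+1$ nonzero coordinates, hence at least $d$ outside coordinate $i$. There are at most $2d-1$ coordinates other than $i$. Therefore
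\begin{equation}\label{eq:overlap}
a,b\in W_\C\ \text{ and }\ a_jb_j=0\text{ for all }j\ne i\quad\Longrightarrow\quad a=0\text{ or }b=0 .
\end{equation}
If $r=1$, then $\xi_i$ is a multiple of some other $\xi_j$ and we are done. For $r\ge2$ consider
\[
\Phi:\mathbb P(W_\C)\to\mathbb P^{n-2},\qquad[\xi]\mapsto[\xi_j^2]_{j\ne i}.
\]
This map is defined everywhere, by \eqref{eq:overlap} with $a=b$. It is injective: if $\xi_j^2=\alpha^2\theta_j^2$ for all $j\ne i$, apply \eqref{eq:overlap} to $\xi-\alpha\theta$ and $\xi+\alpha\theta$. Its differential is injective: if $2\xi_j\theta_j=\alpha\xi_j^2$ for all $j\ne i$, apply \eqref{eq:overlap} to $\xi$ and $2\theta-\alpha\xi$ to see that $\theta$ is a multiple of $\xi$.

So $\Phi$ is a closed embedding. Its image $Y$ is smooth, of dimension $r-1$ and degree $2^{r-1}$. The sections of $\mathcal O_Y(k)$ are exactly the forms of degree $2k$ on $W_\C$. For $k\ge r2^{r-1}$, Mumford's bound shows that each of them, and $\xi_i^{2k}$ in particular, is a form of degree $k$ in the $\xi_j^2$, $j\ne i$. Taking real parts makes the coefficients real.
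\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
Suppose a rule of finite cost exists. A worker who is not identifiable is $1$-dependent. Fix a real $t_{-i}$. By Lemma~\ref{lem:poly} and (b), $U=\alpha-\lambda_it_i$ for some real $\alpha$. Then
\[
\Big(-\frac{d}{ds}\Big)^k\big[\alpha s^{-1/2}-\lambda_is^{-3/2}\big]=\frac{1\cdot3\cdots(2k-1)}{2^k}\,s^{-k-1/2}\Big(\alpha-\frac{(2k+1)\lambda_i}{s}\Big).
\]
This is negative for large $k$, contradicting (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
By Lemmas~\ref{lem:poly} and~\ref{lem:phase}, $U$ has degree at most $D=r2^{r-1}$ in $t_i$. Markov's inequality for polynomials says that a polynomial of degree at most $D$, with values in $[0,M]$ on an interval of length $\ell$, has derivative at most $D^2M/\ell$ in absolute value there. Applying it on $[t_i^*,T']$, with (a) and (b), gives
\[
\lambda_i\le\frac{D^2P}{T'-t_i^*}\prod_{j\ne i}(t_j^*/t_j)^{1/2}.
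\]
Let $t_{-i}\uparrow t_{-i}^*$ and then $T'\uparrow T_i$.
\end{proof}

\subsection{A Quartic Mechanism for Bounded Variances}

In this subsection and the next we drop the index $i$ from $t_i,t_i^*,e_i^*,\lambda_i$ and $c_i$. We fix $\beta$ and arbitrary efforts of the other workers, and write $u(t)$ for the expected payment to worker $i$. We use the Gaussian identity $u'(t)=\frac12\E[\partial^2p/\partial y_i^2]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 3]
Identifiability says that every vector orthogonal to all the vectors $(\xi_1^2,\dots,\xi_n^2)$, $\xi\in W$, has $i$th coordinate zero. So the $i$th unit vector is a linear combination of these vectors. The same combination of the matrices $\xi\xi^{\rm T}$ is a symmetric matrix $M$ with $MX=0$, $M_{ii}=1$ and $M_{jj}=0$ for $j\ne i$. Put
\[
Q=y^{\rm T}My,\qquad \ell=(My)_i,\qquad J=3Q-2\ell^2,\qquad K=3t^*+6T.
\]
These quantities depend on $y$ only through the noise, and $\E Q=t$. Pay
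\begin{equation}\label{eq:quartic}
p=e^*+\frac{\lambda}{12T}\,(K-J)^2 .
\end{equation}
This rule is nonnegative and individually rational. With primes denoting derivatives in $y_i$, we have $Q'=2\ell$ and $\ell'=1$, so $J'=2\ell$ and $J''=2$. Hence
\[
\big((K-J)^2\big)''=8\ell^2-4(K-J)=12Q-4K .
\]
It follows that $du/dt=-\lambda+\lambda(t-t^*)/2T$, and so
\[
u(t)-u(t^*)=-\lambda(t-t^*)+\lambda\,\frac{(t-t^*)^2}{4T}.
\]
For feasible $t\ne t^*$ we have $(\sqrt t+\sqrt{t^*})^2<4T$. The last term is then smaller than $\lambda(\sqrt t-\sqrt{t^*})^2$, and \eqref{eq:convex} shows that $t^*$ is the unique best response. Finally, $K\le9T$, and $\E J^2$ is at most $T^2$ times a constant depending on $M$. This gives the bound on the cost.
\end{proof}

\subsection{A Mechanism with Two Witnesses}

Let $A$ and $B$ be disjoint witnesses for $i$. Put $H=2e^*/\lambda$ and $N=8t^*+4H$. The Statistician draws fresh independent standard Gaussians $Z,Z'$ and forms
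\[
R=y_i-\frac{A+B}2+\sqrt N\,Z,\qquad S=\frac{A-B}2+\sqrt{N+t^*}\,Z' .
\]
She pays
\begin{equation}\label{eq:mechanism}
p=2\lambda S^2\,(15w-13w^2+4w^3),\qquad\text{where }w=\frac{S^2}{R^2+S^2}.
\end{equation}
The cubic increases from $0$ to $6$ on $[0,1]$, so $0\le p\le12\lambda S^2$.

The pair $(R,S)$ is a centered Gaussian vector. With $v=(\Var A+\Var B)/4$, independence of $A$ and $B$ gives
\[
a:=\Var R=t+v+N,\qquad b:=\Var S=t^*+v+N,\qquad \rho:=\Cov(R,S)\in[-v,v].
\]
Thus $R$ and $S$ are exchangeable exactly when the worker meets his target, whatever the others do. The cubic is chosen so that this symmetry alone fixes the slope of the expected payment.

\begin{lemma}\label{lem:slope}
For all $t>0$, we have $|u'(t)+\lambda|\le\frac{15}{4}\lambda|t-t^*|/N$. For $t\ge t^*$, we have $u'(t)\le0$.
\end{lemma}

\begin{proof}
Write $p=2\lambda S^2\varphi(R/S)$, where $\varphi(\mu)=15w-13w^2+4w^3$ with $w=1/(1+\mu^2)$. Let $q=1/(1+\I\mu)$. The real parts of $q,q^2,q^3$ are $w$, $2w^2-w$ and $4w^3-3w^2$. Hence $\varphi=\re(10q-5q^2+q^3)$. Since $(q^k)''=-k(k+1)q^{k+2}$, we obtain $\varphi''(\mu)=-\re g(\I\mu)$, where
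\[
g(\omega)=\frac{20}{(1+\omega)^3}-\frac{30}{(1+\omega)^4}+\frac{12}{(1+\omega)^5}.
\]
In particular $\varphi''$ is bounded, and $u'(t)=\lambda\,\E\varphi''(R/S)$.

Let $\Delta=\sqrt{ab-\rho^2}>0$. The ratio $R/S$ is Cauchy with location $\rho/b$ and scale $\Delta/b$. The function $g$ is bounded and holomorphic on the closed right half-plane, so the Poisson formula gives
\begin{equation}\label{eq:poisson}
u'(t)=-\lambda\re g(\omega),\qquad\omega=\frac{\Delta+\I\rho}{b},\qquad|\omega|^2=\frac ab .
\end{equation}
Put $\zeta=(\omega-1)/(\omega+1)$, which lies in the unit disc. Expanding shows that
\[
g(\omega)=1-\kappa(\zeta),\qquad\kappa(\zeta)=\frac{15\zeta-10\zeta^3+3\zeta^5}{8},\qquad\re\zeta=\frac{a-b}{a+b+2\Delta}.
\]
The real part of $\kappa$ vanishes on the imaginary axis, and $|\kappa'(\zeta)|=\frac{15}8|1-\zeta^2|^2\le\frac{15}2$ on the disc. So $|\re\kappa(\zeta)|\le\frac{15}2|\re\zeta|$. As $a-b=t-t^*$ and $a+b\ge2N$, the first claim follows.

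If $t\ge t^*$, then $\omega$ lies in the region $\{\re\omega\ge0,\ |\im\omega|\le1,\ |\omega|\ge1\}$. Its boundary consists of a semicircle and two rays. On the semicircle $\zeta$ is imaginary, so $\re g=1$. On the rays $\omega=s\pm\I$, $s\ge0$,
\[
\re g=\frac{2\,(10s^7+55s^6+116s^5+180s^4+200s^3+140s^2+80s+16)}{\big((1+s)^2+1\big)^5}>0 .
\]
Also $g\to0$ at infinity. By the maximum principle, $\re g\ge0$ throughout the region. With \eqref{eq:poisson}, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 4]
Integrating the first bound of Lemma~\ref{lem:slope} gives, for all $t>0$,
\begin{equation}\label{eq:taylor}
u(t)-u(t^*)\le-\lambda(t-t^*)+\frac{15\lambda}{8N}(t-t^*)^2 .
\end{equation}
Suppose first that $t\le t^*+H$. Then $(\sqrt t+\sqrt{t^*})^2\le2(t+t^*)\le N/2$, so the last term is at most $\frac{15}{16}\lambda(\sqrt t-\sqrt{t^*})^2$. By \eqref{eq:convex}, every such feasible $t\ne t^*$ is strictly worse than $t^*$.

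Next, $H\le N/4$, so \eqref{eq:taylor} gives $u(t^*+H)<u(t^*)-\lambda H/2=u(t^*)-e^*$. For feasible $t>t^*+H$, the second claim of the lemma yields
\[
u(t)-c(t)\le u(t^*+H)<u(t^*)-e^* .
\]
So $t^*$ is the unique best response. Since $u(t^*+H)\ge0$, the same inequality gives individual rationality. At the target efforts $v=V_i/4$, and the cost is at most $12\lambda b=96e^*+108\lambda t^*+3\lambda V_i$.
\end{proof}

The proof shows that participation is profitable whatever the other workers do, and that \eqref{eq:mechanism} can be set up without knowing their functions $\sigma_j$. The mechanism of~\cite{CDP} has neither property.

\subsection{The Number of Workers and the Statistician's Objective}\label{sec:count}

\begin{corollary}[Three Regimes]\label{cor:phases}
Fix $n$, $d$ and the numbers $e_j^*,t_j^*,\lambda_j$, and let $T_j=T$ for all $j$. If $n<n_0$, the total cost is infinite for every design. For almost every design, as $T\to\infty$ it is $\Theta(T)$ if $n_0\le n\le2d$, and $\Theta(1)$ if $n\ge2d+1$. The implied constants may depend on the design and the fixed quantities.
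\end{corollary}

\begin{proof}
The inequality $n<n_0$ is equivalent to $n>r(r+1)/2$. In that case the $n$ quadratic forms $\xi_j^2$ on $W$ are linearly dependent, and Part 1 applies to some worker.

Let $\Pi$ be the orthogonal projection onto $W$. For $n\ge n_0$, the entrywise square of $\Pi$ is invertible for almost every design~\cite[Theorem 1]{DS}. Evaluating a relation $\sum_j\alpha_j\xi_j^2=0$ on the rows of $\Pi$ then gives $\alpha=0$, so every worker is identifiable. Almost every design is also in general position. Parts 2 and 3 now give the middle regime. If $n\ge2d+1$, any two disjoint groups of $d$ other workers supply disjoint witnesses, and Part 4 applies.
\end{proof}

We can also count the workers exactly when the Statistician chooses the points.

\begin{corollary}[Chosen Designs]\label{cor:count}
For any values of the $T_j$, finite or not, the least number of workers for which some design has finite total cost is:
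\begin{enumerate}
\item $2d+1$, for regression on polynomials of degree less than $d$ in one variable;
\item $n_0$, for linear regression with points chosen freely in $\R^d$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Distinct points are in general position, so $2d+1$ workers suffice. Let $n\le2d$, and let $s_1,\dots,s_k$ be the distinct points used, where $k\ge d$. We show that the $\xi_j^2$ are dependent on $W$.

If $k=d$, every $\xi\in W$ sums to zero over the workers at each point. Some point has at most two workers, which gives $\xi_j^2=0$ or $\xi_j^2=\xi_{j'}^2$.

If $k>d$, let $m$ be the number of points with a single worker. Then $2k-m\le n\le2d$. By Lagrange interpolation, the sum of $\xi$ over the workers at $s_l$ equals $h(s_l)/\prod_{l'\ne l}(s_l-s_{l'})$, for a polynomial $h$ of degree at most $k-d-1$ that depends on $\xi$. So $h^2$ has degree at most $2(k-d)-2\le m-2$. Its values at the $m$ single points therefore satisfy a fixed nontrivial linear relation. This is a relation among the $\xi_j^2$.

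(2) The lower bound is in Corollary~\ref{cor:phases}. For $n=n_0$ we have $r\le n\le\binom{r+1}2$, so there is a connected simple graph with $r+1$ vertices and $n$ edges. Orient it and place one worker on each edge. Let the columns of $X$ be a basis of its space of circulations, which has dimension $n-r=d$. Flow conservation at either endpoint of an edge gives a witness for that edge. The two witnesses are disjoint because the graph is simple.
\end{proof}

For $d\ge3$ we have $n_0\le2d$. When $T=\infty$, an arbitrarily small perturbation of the graph design into general position therefore makes its cost infinite.

Finally, consider the objective of~\cite{CDP}: mean square error plus $\eta$ times expected payments. With fines, its optimum $\mathrm{OPT}$ is the minimum of mean square error plus $\eta\sum_je_j$.

\begin{corollary}[Constant Factor]
Let the estimator be least squares, and suppose $\mathrm{OPT}$ is attained at interior efforts. If every worker in that solution has disjoint witnesses with $V_i\le4t_i^*$, then objective value $121\cdot\mathrm{OPT}$ is achievable in unique dominant strategies without fines. If instead two more copies of each worker can be hired, then $343\cdot\mathrm{OPT}$ is achievable, for any design.
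\end{corollary}

\begin{proof}
The mean square error has the form $\mathrm{MSE}=\sum_jh_jt_j$. Optimality of the efforts gives $h_j=\eta\lambda_j$, so $\eta\sum_j\lambda_jt_j^*=\mathrm{MSE}$. In the first case, Part 4 bounds the objective by $121\,\mathrm{MSE}+96\eta\sum_je_j^*$. In the second, put three copies at each point and let each use the other two as witnesses. Then $V_i=2t_i^*$ and the error does not increase, so the objective is at most $343\,\mathrm{MSE}+288\eta\sum_je_j^*$.
\end{proof}

\subsection{Discussion and Extensions}\label{sec:discussion}

We close by examining the role of each assumption.

\medskip\noindent\textbf{Unknown noise laws:} The mechanism of~\cite{CDP} works for all noise laws with the given variances. No rule without fines can do so, for any $n$. Suppose the noise is Gaussian at the targets, where the expected payment is $P$ for some fixed $\beta$. At an effort $e<e_i^*$, let the noise be $N(0,t_i^*)$ with probability $1-\alpha$, and otherwise a Gaussian wide enough to make the variance $\sigma_i(e)^2$. Deviating to $e$ loses at most $\alpha P$ and saves $e_i^*-e$, which is profitable for small $\alpha$. So the upper bounds need some assumption on the noise.

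\medskip\noindent\textbf{Nash equilibrium:} The thresholds are due to dominance. Given a single witness $A$, use \eqref{eq:mechanism} with $R=y_i-A+\sqrt N Z$. Let $S$ be independent Gaussian noise whose variance is that of $R$ at the target efforts. When the others meet their targets, the proof of Part 4 applies with $\rho=0$. Thus $d+1$ workers support a strict Nash equilibrium without fines.

\medskip\noindent\textbf{Approximate dominance:} Suppose that for every $\varepsilon>0$ there is a nonnegative rule of cost at most $P$ under which $e_i^*$ is always within $\varepsilon$ of a best response. Then $P$ obeys the bounds of Parts 1 and 2. Indeed, in Lemma~\ref{lem:average} form $U_L$ from the rule with $\varepsilon=1/L$. The bound \eqref{eq:bound} becomes $P+1/L$, and the limit $U$ satisfies the incentive inequalities exactly, which gives (b). We obtain no rate in $\varepsilon$.

\medskip\noindent\textbf{Uniformity in $f$:} As in~\cite{CDP}, our guarantee on the expected payment holds for all $f$, and the lower bounds use this. For finite $T$, the rule \eqref{eq:quartic} with the quadratic form $Q=y_i(y_i-A)$ gives a dominant strategy from a single witness. Its expected payment, however, grows as $f(x_i)^4$.

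\medskip\noindent\textbf{What remains open:} We have not optimized the constants in Part 4, and those in Parts 2 and 3 do not match. For $T=\infty$, we have also not classified the designs outside general position in which a worker is identifiable but lacks two disjoint witnesses.

\end{document}
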